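\documentclass[leqno,twoside,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Generic regularity of the optimal value function]{Generic regularity of the optimal value function when the parameters outnumber the variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal value function $v$ obtained by minimizing $c(x,u)+g(x)$ over a compact set $\Phi\subset\R^n$, where $u\in\R^m$, $c$ is $C^\infty$ and $g$ is lower semicontinuous. If $m>n$ and $c$ is generic, then, for all $\Phi$ and $g$ at once, the Hessian of $v$ has no Cantor part and its density is locally in $L^p$ for some $p>1$. Moreover, on open sets, differentiability of $v$ implies local $C^{1,\alpha}$ regularity, and uniqueness of the optimal solution implies its local H\"older continuity. If $m\le n$ and $c$ is generic, all these properties fail for suitable $\Phi$ and $g$. For objectives that are linear in $u$, with coefficients in a semialgebraic set, we determine exactly when a Cantor part can occur. For generic polynomial coefficients of high enough degree, the threshold that excludes it is $m\ge2n$.
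\end{abstract}

\maketitle

\section{Introduction}

Let $X\subset\R^n$ and $U\subset\R^m$ be open sets. The subject of this paper is the family of problems
\begin{equation}\label{problem}
(P_u):\ \min_{x\in\Phi}f(x,u),\qquad f(x,u)=c(x,u)+g(x),
\end{equation}
with parameter $u\in U$. Here $c\in C^\infty(X\times U)$, the set $\Phi\subset X$ is nonempty and compact, and $g:\Phi\to\R$ is lower semicontinuous. Nothing else is asked of $\Phi$ and $g$. The optimal value function and the optimal set function are
\[
v(u):=\min_{x\in\Phi}f(x,u),\qquad S(u):=\{x\in\Phi: f(x,u)=v(u)\}.
\]

Ochoa and Vera de Serio \cite{OV} proposed to derive the regularity of $v$ from the fact that it is a viscosity solution of the first-order equations
\begin{equation}\label{eq}
-\nabla w(u)\cdot d+\inf_{x\in S(u)}D_df(x,u)=0,\qquad |d|=1.
\end{equation}
In this way they obtained Lipschitz continuity, differentiability almost everywhere and, in the convex case, $C^1$ regularity. For \eqref{problem} it is also classical that $v$ is locally semiconcave \cite{CS}. Its Hessian is therefore a measure, made of an absolutely continuous part, a jump part and a Cantor part. Second-order sensitivity formulas \cite{BS} describe the first part, and switches between optimal solutions produce the second. Neither accounts for the third. We ask when the equations \eqref{eq} force more than semiconcavity, whatever the feasible set may be.

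Our main result, Theorem \ref{main}, answers this for generic $c$, by which we mean any given smooth function plus almost any polynomial of a suitable fixed degree. If $m>n$, then for generic $c$ the following hold for all $\Phi$ and $g$:
\begin{itemize}
\item the Hessian of $v$ has no Cantor part, and its density is in $L^p_\loc$;
\item on every open set where $v$ is differentiable, $v$ is locally $C^{1,\alpha}$;
\item on every open set where the optimal solution is unique, this solution is locally $\alpha$-H\"older continuous.
\end{itemize}
The exponents $p>1$ and $\alpha>0$ depend only on $n$ and $m$; we do not try to optimize them. Under inf-compactness, the result extends to possibly active constraints $G(x,u)\in K$, where $G$ is smooth, $G_x$ is onto and $K$ is any closed set. If $m\le n$, all the conclusions fail for suitable $\Phi$ and $g$ as soon as $c_{xu}$ has rank $m$ at one point (Proposition \ref{sharp}).

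The objectives $c(x,u)=u\cdot P(x)$, which include those of Lagrangian dual functions, are not generic, and they behave differently. When the coefficients $P(x)$ are confined to a semialgebraic set $E$, a Cantor part can occur exactly when $E$ contains a submanifold with a field of asymptotic directions (Theorem \ref{linear}). Thus every saddle surface in $\R^3$ produces one, even if it contains no segment. For generic polynomial maps $P$ of high enough degree, the threshold $m>n$ is replaced by $m\ge2n$ (Corollary \ref{twon}).

Genericity is a well established tool in optimization; see Spingarn and Rockafellar \cite{SR}, and Drusvyatskiy, Ioffe and Lewis \cite{DIL}. In those works the feasible set is smoothly or semialgebraically described, and the conclusions hold outside a null set of parameters that depends on it. Here the feasible set is arbitrary and is chosen after $c$. Null sets of parameters cannot be discarded, since the Cantor part lives on one.

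The closest earlier results concern Hamilton--Jacobi equations. Bianchini, De Lellis and Robyr \cite{BDR}, following Ambrosio and De Lellis \cite{ADL}, proved that the Hessian of a viscosity solution has no Cantor part when the Hamiltonian is $C^2$ and uniformly convex. By the Hopf--Lax formula, this is a problem \eqref{problem} with $m=n+1$ and a particular $c$ of finite smoothness; it is not contained in our generic theorem. Bianchini and Tonon treated uniformly convex Hamiltonians with variable coefficients \cite{BT1} and obtained partial results for degenerate convex ones \cite{BT2}. Generic fluxes in one space dimension are considered in \cite{ACM}. That differentiable solutions of the eikonal equation are locally $C^{1,1}$ is also known; see \cite{CC}. To our knowledge, the two thresholds above and the criterion of Theorem \ref{linear} are new.

The role of the inequality $m>n$ is the following. At points of differentiability, \eqref{eq} says that $\nabla v(u)=c_u(x,u)$ for $x\in S(u)$. Where $c_{xu}$ has rank $n$, one can eliminate $x$ locally, and $m-n$ first-order equations remain. They involve neither $\Phi$ nor $g$, and in general they are not convex. Their characteristics are the level sets of $c_x(x,\cdot)$. The characteristics that carry optimal solutions lie in an $n$-dimensional Lipschitz family, and for generic $c$ a solution can be nearly degenerate only on a small part of each of them.

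Several ingredients are borrowed. We use Minty's parametrization as in Alberti and Ambrosio \cite{AA}. Integration along a rectifiable family of characteristics is familiar from the Steiner formula for closed sets \cite{HLW}, and the same level sets appear in optimal transport between unequal dimensions \cite{MP}. The points where $c_{xu}$ loses rank are handled with theorems of Tougeron and Malgrange. The example in Section 5 prescribes derivatives on a set of positive measure, an idea that goes back to Alberti \cite{A}.

Section 2 fixes the notation and collects known tools. In Section 3 we prove the regularity of $v$ under three finite-order conditions on $c$. Section 4 shows that these conditions are generic when $m>n$, and that this inequality is sharp. Section 5 deals with objectives that are linear in the parameter.

\section{Notation and preliminaries}

\subsection{Basic notation and definitions}

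We write $c_x$ and $c_u$ for the partial gradients of $c$, and $c_{xu}$ for the $n\times m$ Jacobian matrix of $c_x$ with respect to $u$. For a set $I\subset\{1,\dots,m\}$ with $n$ elements, $\sigma_I$ is the corresponding minor of $c_{xu}$, and $\sigma:=\max_I|\sigma_I|$. The Lebesgue measure of $F$ is $|F|$. As in \cite{OV}, $\mathcal J^+v(u)$ is the Fr\'echet superdifferential. Standard facts on semialgebraic sets are taken from \cite{BCR}.

\begin{lemma}\label{envelope}
In problem \eqref{problem}, $v$ is locally semiconcave and $S$ has closed graph. If $x\in S(u)$, then $c_u(x,u)\in\mathcal J^+v(u)$. In particular, $\nabla v(u)=c_u(x,u)$ whenever $v$ is differentiable at $u$. If $S(u)$ is a singleton, then $v$ is differentiable at $u$.
\end{lemma}

\begin{proof}
The functions $f(x,\cdot)$ have locally uniformly bounded Hessians, so $v$ is locally semiconcave. Since $v$ is continuous and $g$ is lower semicontinuous, $S$ has closed graph. The remaining assertions follow from
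\[
c(x',u')-c(x',u)\le v(u')-v(u)\le c(x,u')-c(x,u),
\]
which holds for $x\in S(u)$ and $x'\in S(u')$.
\end{proof}

\subsection{The Hessian of a semiconcave function}

We denote by $\nabla^2v$ the density of the absolutely continuous part of the measure $D^2v$. One writes $\nabla v\in SBV_\loc$ when $D^2v$ has no Cantor part. Let $\Sigma$ be the set where $v$ is not differentiable. It is $\sigma$-finite for $\mathcal H^{m-1}$, and $\nabla v$ is continuous on its complement. Hence the Cantor part is the restriction of the singular part of $D^2v$ to the complement of $\Sigma$; see \cite{AA} and \cite[Section 3.9]{AFP}.

Fix an open ball $B$ with $\overline B\subset U$, and $L\ge0$ such that $w:=\frac L2|u|^2-v$ is convex in $B$. Extend $w$ from $B$ to a Lipschitz convex function on $\R^m$. Its proximal map $J$ is defined by
\[
J(s)=u\iff s-u\in\partial w(u).
\]
The map $J$ is $1$-Lipschitz, and a.e.\ $DJ$ is symmetric with eigenvalues in $[0,1]$. Put
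\[
R:=J^{-1}(B\setminus\Sigma)=\{(L+1)u-\nabla v(u):u\in B\setminus\Sigma\}.
\]

\begin{lemma}\label{minty}
(i) If $\det DJ>0$ a.e.\ in $R$, then $D^2v$ has no Cantor part in $B$ and, for $p\ge1$,
\[
\int_B|\nabla^2v|^p\,du\le C(L,m,p)\int_R(\det DJ)^{1-p}\,ds.
\]
(ii) If $DJ$ has rank $m-1$ on a subset of $R$ of positive measure, then $D^2v$ has a nonzero Cantor part in $B$.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(\R^m)$. By the area formula and Piola's identity,
\begin{align*}
\int\partial_i\chi\,\partial_jw\,du
&=\int(s-J)_j\sum_k\partial_k(\chi\circ J)\,(\adj DJ)_{ki}\,ds\\
&=-\int(\chi\circ J)\,\big[(\Id-DJ)\adj DJ\big]_{ji}\,ds.
\end{align*}
Hence, for bounded Borel sets $F$,
\begin{equation}\label{hess}
D^2w(F)=\int_{J^{-1}(F)}(\Id-DJ)\adj DJ\,ds,\qquad |F|=\int_{J^{-1}(F)}\det DJ\,ds.
\end{equation}
In case (i), a null set $F\subset B\setminus\Sigma$ has a null preimage, so $D^2w(F)=0$. Moreover, \eqref{hess} gives $\nabla^2v(J(s))=(L+1)\Id-DJ(s)^{-1}$ for a.e.\ $s\in R$. This matrix has norm at most $C/\det DJ(s)$, and the estimate follows by changing variables.

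In case (ii), let $F$ be the image under $J$ of a compact subset of $R$ of positive measure on which the rank is $m-1$. Then $F\subset B\setminus\Sigma$ and $|F|=0$. The trace of the first integrand in \eqref{hess} is nonnegative a.e., and it is positive on that compact set. Thus $D^2w(F)\ne0$.
\end{proof}

\subsection{Smooth systems of finite multiplicity}

The \emph{multiplicity} at $y_0\in\R^a$ of a finite system of smooth functions is the codimension in $\R[[y-y_0]]$ of the ideal generated by their Taylor series. The next result is Tougeron's theorem that finite contact determinacy holds in general; see \cite[Chapter VII]{T} and \cite[Section 5]{W}.

\begin{theorem}\label{tougeron}
Let $a\ge b\ge1$ and $r\ge1$. There are an integer $N$ and an algebraic set of codimension at least $r$ in the space of $N$-jets of smooth germs $F:(\R^a,0)\to(\R^b,0)$ with the following property. If the $N$-jet of $F$ is not in this set, then the components of $F$, together with the $b\times b$ minors of $DF$ in the case $a>b$, have multiplicity at most $N$ at $0$.
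\end{theorem}

We use finite multiplicity through the following consequence of the preparation theorem.

\begin{lemma}\label{prep}
Let $\phi(\lambda,y)$ be a smooth vector-valued function near $(\lambda_0,y_0)$, and suppose that the components of $\phi(\lambda_0,\cdot)$ have multiplicity at most $N$ at $y_0$. Then there are monic polynomials $Q_i(\lambda;\cdot)$ of degree $N$, with coefficients smooth in $\lambda$, such that near $(\lambda_0,y_0)$
\[
|Q_i(\lambda;y_i)|\le C|\phi(\lambda,y)|\quad\text{for every coordinate }y_i.
\]
\end{lemma}

\begin{proof}
By Nakayama's lemma, the components of $\phi(\lambda_0,\cdot)$ generate an ideal of codimension at most $N$ in the ring of smooth germs at $y_0$. By Malgrange's preparation theorem \cite[Chapter IV]{GG}, the germs in $(\lambda,y)$, modulo the components of $\phi$, form a module with $N$ generators over the germs in $\lambda$. The Cayley--Hamilton theorem, applied to multiplication by $y_i$, gives a monic $Q_i$ such that $Q_i(\lambda;y_i)$ belongs to the ideal generated by those components.
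\end{proof}

\section{Regularity under finite-order conditions}

In this section $m>n$. For $j\notin I$, define the vector field $Y=Y_{I,j}$ by
\[
Y\varphi:=\det\frac{\partial(c_x,\varphi)}{\partial(u_I,u_j)}.
\]
It annihilates $x$, $c_x$ and the coordinates $u_i$ with $i\notin I\cup\{j\}$, and $Yu_j=\sigma_I$. Let $\mathcal L$ be the space of polynomials of degree at most $n$ on the symmetric $n\times n$ matrices, with a Euclidean norm.

\medskip
\noindent\textbf{Assumptions on the function $c$.} There is an integer $N\ge1$ such that:

(H1) For every $(x_0,u_0)$, the components of $c_x(x_0,\cdot)-c_x(x_0,u_0)$, together with the minors $\sigma_I(x_0,\cdot)$, have multiplicity at most $N$ at $u_0$.

(H2) For every $(x_0,u_0)$ and every $n\times m$ matrix $T$ of rank $n$, the components of $T(c_u(\cdot,u_0)-c_u(x_0,u_0))$ have multiplicity at most $N$ at $x_0$.

(H3) On each compact subset of $X\times U$ there is $C$ such that, for all $I$, $j\notin I$ and $\ell\in\mathcal L$,
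\[
\max_{0\le i\le N}\big|Y_{I,j}^i\,\ell(c_{xx})\big|\ge C^{-1}|\sigma_I|^N\|\ell\|.
\]

These conditions persist when $N$ is increased. Below, $C$ denotes constants that depend on $c$, on $B$ and on a compact subset of $X$ containing $\Phi$, but not on $g$.

\subsection{The family of optimal characteristics}

This subsection does not use (H1)--(H3). Take $B$, $L$, $J$ and $R$ as in Section 2, and choose $L'$ such that
\[
|c(x',u)-c(x,u)-c_x(x,u)\cdot(x'-x)|\le\tfrac{L'}2|x'-x|^2\qquad(x,x'\in\Phi,\ u\in B).
\]
Put $A:=\{(x,u):u\in B,\ x\in S(u)\}$ and
\[
s(x,u):=(L+1)u-c_u(x,u),\qquad \omega(x,u):=(L'+1)x-c_x(x,u).
\]
By Lemma \ref{envelope}, $R\subset s(A)$. Also, for $(x,u),(x',u')\in A$,
\begin{equation}\label{A}
J(s(x,u))=u,\qquad v(u)=f(x,u)\le f(x',u).
\end{equation}
The next two lemmas use only that $A$ is a Borel subset of $\Phi\times B$ satisfying \eqref{A}.

\begin{lemma}\label{prox}
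There is a convex function on $\R^n$ whose proximal map $\hat J$ satisfies $\hat J(\omega(x,u))=x$ for all $(x,u)\in A$.
\end{lemma}

\begin{proof}
Let $h(x):=g(x)+\frac{L'}2|x|^2$. By \eqref{A} and the choice of $L'$,
\[
h(x')\ge h(x)+(L'x-c_x(x,u))\cdot(x'-x)
\]
for any two pairs in $A$. The right-hand sides are affine in $x'$, with bounded coefficients. Their supremum over $(x,u)\in A$ is a finite convex function, and $L'x-c_x(x,u)$ is a subgradient of it at $x$.
\end{proof}

For a.e.\ $\omega\in\R^n$, define $\ell_\omega\in\mathcal L$ by
\[
\ell_\omega(M):=\det\big(\Id+(M-(L'+1)\Id)\,D\hat J(\omega)\big).
\]
Since $\ell_\omega((L'+1)\Id)=1$ and $\hat J$ is $1$-Lipschitz, we have $C^{-1}\le\|\ell_\omega\|\le C$.

Suppose that $|\sigma_I|\ge\delta$ at a point of $\Phi\times\overline B$, where $0<\delta<1$. Write $t=(u_i)_{i\notin I}$ and $\Xi(x,u):=(x,c_x(x,u),t)$, so that $\det D\Xi=\pm\sigma_I$. By the inverse function theorem, the point has a neighborhood $\Omega$ which $\Xi$ maps diffeomorphically onto an open cube of side at most $1$. We can take $\Omega$ inside a fixed compact subset of $X\times U$ and containing the ball of radius $\delta^2/C$ about the point, with $|\sigma_I|\ge\delta/2$ in $\Omega$ and $|D^l\Xi^{-1}|\le C_l\delta^{1-2l}$ for $l\ge1$. We call $\Omega$ a \emph{$\delta$-chart}.

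Let $O$ be the bounded open set of all $(\omega,t)\in\R^n\times\R^{m-n}$ such that
\[
\big(\hat J(\omega),\,(L'+1)\hat J(\omega)-\omega,\,t\big)\in\Xi(\Omega).
\]
Denote by $(\mathsf x,\mathsf u)(\omega,t)$ the preimage of this point in $\Omega$, and put
\[
\Delta(\omega,t):=\ell_\omega\big(c_{xx}(\mathsf x,\mathsf u)\big).
\]
For fixed $\omega$, the point $\mathsf x$ is fixed and $\mathsf u$ moves in a level set of $c_x(\mathsf x,\cdot)$.

\begin{lemma}\label{chart}
For every $\delta$-chart $\Omega$ and every $\varepsilon\ge0$,
\[
\big|s(A\cap\Omega)\cap\{\det DJ\le\varepsilon\}\big|\le C\delta^{-m}\,\big|\{(\omega,t)\in O:|\Delta|\le C\delta^{-m}\varepsilon\}\big|.
\]
\end{lemma}

\begin{proof}
The maps $\mathsf u$ and $\mathsf s:=s(\mathsf x,\mathsf u)$ are Lipschitz in $O$, with constant $C/\delta$. Differentiating the identity $c_x(\hat J(\omega),\mathsf u)=(L'+1)\hat J(\omega)-\omega$ in $\omega$, we find
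\[
|\det D\mathsf u|=|\Delta|/|\sigma_I|\ge C^{-1}|\Delta|\quad\text{a.e.\ in }O.
\]
Let $O'\subset O$ be the set where $(\mathsf x,\mathsf u)\in A$. Lemma \ref{prox} gives $\mathsf s(O')=s(A\cap\Omega)$, and \eqref{A} gives $J\circ\mathsf s=\mathsf u$ on $O'$. Discard from $O'$ the points that are not density points and those where $\hat J$ is not differentiable. They form a null set, whose image under $\mathsf s$ is null. At a remaining point, if $J$ is differentiable at $\mathsf s$ and $\det DJ(\mathsf s)\le\varepsilon$, then $D\mathsf u=DJ(\mathsf s)D\mathsf s$, and so $|\Delta|\le C\delta^{-m}\varepsilon$. Finally, $\mathsf s$ multiplies measures by at most $C\delta^{-m}$.
\end{proof}

\subsection{Second-order regularity}

The charts do not reach the points where $c_{xu}$ loses rank. The next lemma shows that optimal pairs near these points contribute little.

\begin{lemma}\label{singular}
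Assume (H1). There is $a=a(m,N)>0$ such that
\[
|s(A\cap\{\sigma<\delta\})|\le C\delta^a\qquad(0<\delta<1).
\]
\end{lemma}

\begin{proof}
We may suppose that $\delta$ is small. Apply Lemma \ref{prep} with $\lambda=(x,q)$, $y=u$ and $\phi=(c_x-q,(\sigma_I)_I)$. By compactness, it is enough to work in one of the resulting neighborhoods. There, every $(x,u)\in A$ with $\sigma<\delta$ satisfies
\[
|Q_i(\lambda;u_i)|\le\delta_0:=C\delta,\qquad i=1,\dots,m,\quad\lambda=(x,c_x(x,u)).
\]
Let $\theta=1/(2m)$ and $\delta_{j+1}:=\delta_j^{\theta}$, so that $\delta_0<\delta_1<\dots<1$. There are fewer than $mN$ numbers $|Q_i^{(l)}(\lambda;u_i)|$ with $1\le l<N$, the derivatives being taken in the last variable. Hence some interval $(\delta_j,\delta_{j+1}]$ with $j<mN$ contains none of them. As $Q_i^{(N)}=N!$, for each $i$ there is $l<N$ with
\begin{equation}\label{gap}
|Q_i^{(l)}(\lambda;u_i)|\le\delta_j,\qquad |Q_i^{(l+1)}(\lambda;u_i)|>\delta_{j+1}.
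\end{equation}

Fix $j$ and cover $\omega(A)$ by $C\delta_j^{-n}$ cubes of side $\delta_j$. By Lemma \ref{prox}, $\lambda$ varies by at most $C\delta_j$ among the pairs whose $\omega$ lies in one cube. If $\lambda^*$ is one of these values, then \eqref{gap} implies
\[
|Q_i^{(l)}(\lambda^*;u_i)|\le C\delta_j,\qquad |Q_i^{(l+1)}(\lambda^*;u_i)|\ge\delta_{j+1}/2.
\]
These inequalities confine $u_i$ to a bounded number of intervals of length $C\delta_j^{1-\theta}$. The pairs with index $j$ are thus covered by $C\delta_j^{-n}$ balls of radius $C\delta_j^{1-\theta}$. Their image under the Lipschitz map $s$ has measure at most $C\delta_j^{m-n-1/2}\le C\delta_j^{1/2}$. Summing over $j$ gives the claim with $a=\theta^{mN}/2$.
\end{proof}

\begin{theorem}\label{sbv}
Let $m>n$ and assume (H1) and (H3). There is $p=p(n,m,N)>1$ such that, for all $\Phi$ and $g$ as in \eqref{problem}, $\nabla v\in SBV_\loc(U)$ and $\nabla^2v\in L^p_\loc(U)$.
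\end{theorem}

\begin{proof}
In this proof $b$ denotes positive exponents that depend only on $n$, $m$ and $N$. Consider a $\delta$-chart and $j\notin I$. Freeze $\omega$ and all the coordinates of $t$ other than $u_j$. Then $\Delta$ becomes a smooth function $\varphi$ of $u_j$ on an interval of length at most $1$, and its derivatives up to order $N+1$ are bounded by $C\delta^{-b}$.

In the coordinates $\Xi$ we have $Y=\sigma_I\partial_{u_j}$. By induction, $Y^i$ is a combination of the $\partial_{u_j}^l$, $l\le i$, whose coefficients are polynomials in $\sigma_I,Y\sigma_I,Y^2\sigma_I,\dots$ and hence are bounded. So (H3) yields
\[
\max_{0\le l\le N}|\varphi^{(l)}|\ge\mu:=C^{-1}\delta^N
\]
at every point. Split the interval into at most $C\delta^{-b}$ pieces, on each of which one fixed derivative satisfies $|\varphi^{(l)}|\ge\mu/2$. If $l\ge1$, the one-dimensional sublevel set estimate \cite{CCW} bounds the measure of $\{|\varphi|\le\tau\}$ in that piece by $C(\tau/\mu)^{1/l}$. If $l=0$, this set is empty for $\tau<\mu/2$. In all cases its measure is at most $C(\tau/\mu)^{1/N}$.

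The set $A\cap\{\sigma\ge\delta\}$ is covered by $C\delta^{-2(n+m)}$ charts. Fubini's theorem and Lemmas \ref{chart} and \ref{singular} now give
\[
|R\cap\{\det DJ\le\varepsilon\}|\le C\delta^a+C\delta^{-b}\varepsilon^{1/N}\qquad(0<\varepsilon,\delta<1).
\]
With $\delta=\varepsilon^{1/(2bN)}$, the right-hand side is at most $C\varepsilon^\kappa$ for some $\kappa=\kappa(n,m,N)>0$. Hence $\det DJ>0$ a.e.\ in $R$, and $(\det DJ)^{1-p}$ is integrable on $R$ for $1<p<1+\kappa$. Lemma \ref{minty}(i) completes the proof.
\end{proof}

\subsection{From differentiability to H\"older estimates}

\begin{theorem}\label{holder}
Let $m>n$, assume (H2), and let $V\subset U$ be open. If $v$ is differentiable at every point of $V$, then $\nabla v$ is locally H\"older continuous in $V$ with exponent $1/(2N)$. If $S$ is single-valued in $V$, then $S$ is locally H\"older continuous there with exponent $1/(2N^2)$.
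\end{theorem}

\begin{proof}
Take the ball $B$ with $\overline B\subset V$. Apply Lemma \ref{prep} to $Tc_u(x,u)-q$, with variable $x$ and parameter $\lambda=(T,u,q)$. Here $T$ is an $n\times m$ matrix with orthonormal rows, $u\in\overline B$, and $q$ ranges over a large closed ball. A monic polynomial of degree $N$ has modulus at most $\varepsilon$ only within distance $\varepsilon^{1/N}$ of its complex roots. By compactness, for $0<\varepsilon<1$ the set
\begin{equation}\label{cover}
\{x\in\Phi:|Tc_u(x,u)-q|\le\varepsilon\}
\end{equation}
is covered by $C$ balls of radius $C\varepsilon^{1/N}$, uniformly in $(T,u,q)$.

Suppose that $v$ is differentiable in $V$. Let $u,u'$ lie in the ball concentric with $B$ of half its radius, with $\rho:=|u-u'|>0$ small. Let $\zeta$ be a point of the segment $[\nabla v(u),\nabla v(u')]$. A convex combination of the semiconcavity inequalities at $u$ and at $u'$ gives
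\[
v(z)\le v(u)+\zeta\cdot(z-u)+\tfrac L2|z-u|^2+C\rho\qquad(z\in\overline B).
\]
Consider the test function $\varphi(z):=\zeta\cdot(z-u)+(\frac L2+1)|z-u|^2$. The maximum of $v-\varphi$ over $\overline B$ is attained at a point $z$ with $|z-u|^2\le C\rho$, which is interior. For $x\in S(z)$ we get $c_u(x,z)=\nabla v(z)=\nabla\varphi(z)$, and hence
\[
|c_u(x,u)-\zeta|\le C\rho^{1/2}.
\]
Since $m>n$, we can choose $T$ with $T\nabla v(u)=T\nabla v(u')=:q$. Then $x$ belongs to \eqref{cover} with $\varepsilon=C\rho^{1/2}$. It follows that the whole segment is covered by $C$ balls of radius $C\rho^{1/(2N)}$. This bounds its length and proves the first assertion.

If $S$ is single-valued in $V$, then $S$ is continuous and $v$ is differentiable there, by Lemma \ref{envelope}. For $z\in[u,u']$, the first assertion gives $|c_u(S(z),u)-\nabla v(u)|\le C\rho^{1/(2N)}$. So the connected set $S([u,u'])$ lies in a set \eqref{cover} with $\varepsilon=C\rho^{1/(2N)}$, and its diameter is at most $C\rho^{1/(2N^2)}$.
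\end{proof}

\section{The optimal value function of a generic problem}

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ on $\R^{n+m}$. For $z\in X\times U$, let $\tau_zc\in\mathcal P_d$ be the Taylor polynomial of $c(z+\cdot)$ at the origin.

\begin{lemma}\label{jets}
Let $m>n$. There are integers $d$ and $N$ and an algebraic set $W\subset\mathcal P_d$ of codimension greater than $n+m$, all depending only on $n$ and $m$, such that (H1)--(H3) hold whenever $\tau_zc\notin W$ for all $z$.
\end{lemma}

\begin{proof}
The degree $d$ is taken larger than the orders of all the jets that occur below. The jets of $c_x(x_0,\cdot)$, and those of $Tc_u(\cdot,u_0)$ for fixed $T$ of rank $n$, depend linearly and surjectively on the Taylor polynomial of $c$ at $(x_0,u_0)$. The matrix $T$ involves $nm$ parameters. Hence Theorem \ref{tougeron}, with $r>nm+n+m$, gives (H1) and (H2) outside a semialgebraic set of codimension greater than $n+m$.

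For (H3), fix $I$, $j$ and a large integer $k$. The values at $(x_0,u_0)$ of $Y^i\ell(c_{xx})$, $i<k$, are polynomials $F_i(\tau,\ell)$ in the Taylor polynomial $\tau$ of $c$ and in $\ell$, and they are linear in $\ell$. Let $W_{I,j}$ be the semialgebraic set of those $\tau$ for which $\sigma_I\neq0$ and all the $F_i(\tau,\ell)$ vanish for some $\ell\ne0$. We claim that
\begin{equation}\label{codim}
\operatorname{codim}W_{I,j}\ge k/n-\dim\mathcal L.
\end{equation}

When $\sigma_I\ne0$, the integral curve $u(t)$ of $Y$ through $u_0$ is regular, and it is determined by $c_x(x_0,\cdot)$. The equations $F_i=0$ say that $\ell(M(t))=O(t^k)$, where $M(t)$ is the Taylor polynomial of degree $k-1$ of $c_{xx}(x_0,u(t))$. With the jet of $c_x(x_0,\cdot)$ fixed, $M(t)$ depends linearly and surjectively on the other coefficients of $\tau$. So it suffices to show that, for each fixed $\ell\ne0$, these $M(t)$ form a set of codimension at least $k/n$.

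If $\ell$ is constant, the set is empty. Otherwise choose a symmetric matrix $M_0$ at which the leading homogeneous part of $\ell$ does not vanish. Write $M(t)=a(t)M_0+M'(t)$, with $M'(t)$ in a fixed complement of $\R M_0$. For given $M'(t)$, Puiseux's theorem gives
\[
\ell(M(t))=\gamma\prod_i\big(a(t)-\rho_i(t)\big),
\]
with a constant $\gamma\ne0$ and at most $n$ Puiseux series $\rho_i$ that do not depend on $a$. Some factor must have order at least $k/n$. This leaves at most $n$ possibilities for the list of coefficients of $a$ of order less than $k/n$, and \eqref{codim} follows.

Choose $k$ so that the bound in \eqref{codim} exceeds $n+m$. Let $W$ be the Zariski closure of the union of all the exceptional sets. It has the same dimension as that union, and it is the zero set of one real polynomial $h$. The polynomial $h(\tau)\sigma_I(\tau)\|\ell\|^2$ vanishes at all common real zeros of the $F_i$. By the real Nullstellensatz, an even power of it, plus a sum of squares, belongs to the ideal generated by the $F_i$. Thus, for some $N'=N'(n,m)$,
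\[
|h(\tau)\sigma_I(\tau)|^{N'}\le C\max_i|F_i(\tau,\ell)|
\]
for $\|\ell\|=1$ and $\tau$ in a bounded set. Since $|h(\tau_zc)|$ is bounded away from zero on compact sets, (H3) holds after increasing $N$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $m>n$. There are $d\in\mathbb N$, $p>1$ and $\alpha>0$, depending only on $n$ and $m$, with the following property. Let $c_0\in C^\infty(X\times U)$. For almost every $\pi\in\mathcal P_d$, problem \eqref{problem} with $c=c_0+\pi$ satisfies, for every nonempty compact $\Phi\subset X$ and every lower semicontinuous $g:\Phi\to\R$:
\begin{enumerate}
\item[(i)] $\nabla v\in SBV_\loc(U)$ and $\nabla^2v\in L^p_\loc(U)$;
\item[(ii)] if $v$ is differentiable in an open set $V$, then $v\in C^{1,\alpha}_\loc(V)\cap W^{2,p}_\loc(V)$;
\item[(iii)] if $S$ is single-valued in an open set $V$, then $S$ is locally $\alpha$-H\"older continuous in $V$.
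\end{enumerate}
\end{theorem}

\begin{proof}
For each $z$, the restriction of $\tau_z$ to $\mathcal P_d$ is a linear isomorphism, depending smoothly on $z$. The polynomials $\pi$ such that $\tau_z(c_0+\pi)\in W$ for some $z$ form the image of $X\times U\times W$ under the smooth map $(z,\tau)\mapsto\tau_z^{-1}(\tau-\tau_zc_0)$. The domain is a finite union of manifolds of dimension less than $\dim\mathcal P_d$, so the image is null. For every other $\pi$, Lemma \ref{jets} and Theorems \ref{sbv} and \ref{holder} apply. In (ii) the Hessian has no jump part in $V$, and the Sobolev regularity follows from (i).
\end{proof}

Next we let the feasible set move. As in \cite{OV}, \emph{inf-compactness} means that for each $u_0$ there is a level $r$ such that the sets $\{x\in\Phi(u):c(x,u)\le r\}$, for $u$ near $u_0$, are nonempty and lie in one compact subset of $X$.

\begin{corollary}\label{moving}
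Let $m>n$ and $c_0\in C^\infty(X\times U)$, and let $G:X\times U\to\R^l$ be $C^\infty$ with $G_x$ onto at every point. For almost every $\pi\in\mathcal P_d$, conclusions (i)--(iii) hold for the problem of minimizing $c=c_0+\pi$ over
\[
\Phi(u)=\{x\in X:G(x,u)\in K\},
\]
for every closed set $K\subset\R^l$ for which this problem is inf-compact.
\end{corollary}

\begin{proof}
Cover $X\times U$ by countably many charts $(y,u)\mapsto(\chi_i(y,u),u)$, defined on products of open sets, in which $G=(y_1,\dots,y_l)$. Taylor polynomials transform under a chart by linear isomorphisms that depend smoothly on the point. So the preceding proof shows that, for almost every $\pi$, all the functions $c(\chi_i(y,u),u)$ satisfy (H1)--(H3).

In each chart the feasible set does not depend on $u$, and hence $v$ is upper semicontinuous. With inf-compactness, this shows that $S$ is upper semicontinuous with compact values. Therefore, for $u$ near a given $u_0$, the set $S(u)$ is covered by the images of finitely many closed coordinate balls. After translating these balls apart in $\R^n$, we see that $v$ coincides near $u_0$ with the value function of a problem \eqref{problem} that satisfies (H1)--(H3). This gives (i) and (ii). If $S(u_0)$ is a singleton, one ball suffices, and (iii) follows.
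\end{proof}

When $m\le n$ no equation is left after eliminating $x$, and the theorem fails.

\begin{proposition}\label{sharp}
Let $m\le n$ and suppose that $c_{xu}(x_0,u_0)$ has rank $m$. Let $\psi$ be a concave $C^1$ function on $\R^m$ with $\nabla\psi(u_0)=0$. There are a compact set $\Phi$ and a continuous $g$ such that, near $u_0$, $S$ is single-valued and
\[
v(u)=c(x_0,u)-|u-u_0|^2+\psi(u).
\]
In particular, each of the conclusions of Theorem \ref{main} fails for some $\Phi$ and $g$.
\end{proposition}

\begin{proof}
Call the right-hand side $w(u)$. Choose a small closed $m$-dimensional disc $\Phi$ centered at $x_0$, and a small closed ball $B'$ centered at $u_0$, such that for $u\in B'$ the map $c_u(\cdot,u)$ embeds $\Phi$ in $\R^m$ and $\|c_{uu}(x,u)-c_{uu}(x_0,u)\|\le1$ on $\Phi$. Then $w-c(x,\cdot)$ is concave in $B'$ for every $x\in\Phi$. Let $g(x)$ be its maximum over $B'$, so that $v\ge w$ in $B'$.

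For $u$ near $u_0$ there is exactly one $x\in\Phi$ with $c_u(x,u)=\nabla w(u)$. For this $x$ the maximum defining $g(x)$ is attained at $u$. Hence $v(u)=w(u)$, and $S(u)=\{x\}$ by Lemma \ref{envelope}.

Finally, let $\psi$ depend on one coordinate only. Its derivative can be any continuous nonincreasing function vanishing at the base point. Choose one which, in every neighborhood of that point, is not H\"older continuous, has a Cantor part, and has a pointwise derivative in no $L^p$ with $p>1$. Then $S$ is not H\"older continuous either, because $\nabla v(u)=c_u(S(u),u)$.
\end{proof}

\section{The case of linear dependence on the parameter}

Let $c(x,u)=u\cdot P(x)$ and $U=\R^m$. Minimizing $g$ first over the fibers of $P$, we obtain a problem of the form
\begin{equation}\label{lin}
v(u)=\min_{\zeta\in\Phi}\{u\cdot\zeta+g(\zeta)\},\qquad\Phi\subset E,
\end{equation}
where $E=P(X)$, the new set $\Phi$ is compact and the new function $g$ is lower semicontinuous. Since $v$ is concave, we take $L=0$ in Section 2.

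\begin{defn}
Let $\mathcal M\subset\R^m$ be a $C^\infty$ submanifold with local parametrization $P$. A tangent vector $DP(x)e\ne0$ is \emph{asymptotic} if $D^2P(x)(e,e)$ is tangent to $\mathcal M$, that is, if the second fundamental form vanishes on it. An \emph{asymptotic field} is a smooth vector field on $\mathcal M$ which is asymptotic at every point.
\end{defn}

\begin{theorem}\label{linear}
For a semialgebraic set $E\subset\R^m$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\nabla v\in SBV_\loc(\R^m)$ in \eqref{lin}, for every nonempty compact $\Phi\subset E$ and every lower semicontinuous $g$;
\item[(b)] $E$ contains no nonempty submanifold with an asymptotic field.
\end{enumerate}
The implication from (a) to (b) holds for every set $E$.
\end{theorem}

\subsection{Absence of a Cantor part}

\begin{proof}[Proof that (b) implies (a)]
Partition $E$ into finitely many smooth semialgebraic submanifolds. In each of them, the points that have an asymptotic vector form a semialgebraic set. If this set had nonempty relative interior, a semialgebraic choice of asymptotic vectors would be smooth on some open subset, contrary to (b). So its closure has lower dimension. Removing the closure and repeating, we partition $E$ into finitely many submanifolds without asymptotic vectors. All of them have dimension less than $m$.

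By Lemma \ref{minty}(i), it suffices to show for each such submanifold $\mathcal M$ that $\det DJ>0$ a.e.\ on
\[
\{u-\zeta:u\in B,\ \zeta\in S(u)\cap\mathcal M\}.
\]
If $\mathcal M$ is a point, then $DJ=\Id$ a.e.\ on this set. Otherwise, cover $\mathcal M$ by the images of countably many closed balls under local parametrizations $P$. For one of them, let $c(x,u)=u\cdot P(x)$ and let $A$ consist of the pairs with $x$ in the ball, $u\in B$ and $P(x)\in S(u)$. Then \eqref{A} holds, with $g\circ P$ in place of $g$, and $c_{xu}$ has full rank everywhere. By Lemma \ref{chart} with $\varepsilon=0$, it remains to see that $\Delta\ne0$ a.e.\ in each chart.

Fix $\omega$ such that $D\hat J(\omega)$ exists and is symmetric. As $t$ varies, $\mathsf u$ moves affinely over an open part of a translate of the normal space of $\mathcal M$ at $P(\mathsf x)$. Thus $\Delta(\omega,\cdot)$ is a polynomial. Suppose that it vanishes identically. Then all the matrices
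\[
\Lambda=\Id+\big(u\cdot D^2P(\mathsf x)-(L'+1)\Id\big)D\hat J(\omega),
\]
with $u$ in that translate, are singular. Choose one of maximal rank, and take $e\ne0$ with $\Lambda e=0$. Then $\xi:=D\hat J(\omega)e$ is not zero. Since $D\hat J(\omega)\Lambda$ is symmetric, $\xi^T\Lambda=0$.

For a normal vector $\nu$, the matrix $(\nu\cdot D^2P)D\hat J(\omega)$ must map $\ker\Lambda$ into the range of $\Lambda$. Otherwise, adding a small multiple of it to $\Lambda$ would increase the rank. Multiplying by $\xi^T$ on the left and by $e$ on the right, we get $\nu\cdot D^2P(\xi,\xi)=0$ for all normal $\nu$. So $DP\,\xi$ is asymptotic, which is a contradiction. Therefore $\Delta(\omega,\cdot)\ne0$ a.e., and Fubini's theorem ends the proof.
\end{proof}

\subsection{Construction of a Cantor part}

\begin{proof}[Proof that (a) implies (b)]
Let $\mathcal M\subset E$ have dimension $k\ge1$ and an asymptotic field. We construct $\Phi\subset\mathcal M$ and a continuous $g$ for which $D^2v$ has a Cantor part.

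\emph{Step 1: coordinates.} Choose a linear form on $\R^m$ that does not vanish on the field at some point. Near that point, normalize the field so that the form equals $1$ on it. Flowing from a level set of the form gives a parametrization $P(t,y)$ of $\mathcal M$ near $0\in\R\times\R^{k-1}$, in which $P_t$ is the field and the form equals $t$ up to a constant. The vector $P_{tt}$ is tangent to $\mathcal M$, and the form vanishes on it. Hence
\begin{equation}\label{beta}
P_{tt}=P_y\,\beta(t,y)
\end{equation}
for a smooth map $\beta$ with values in $\R^{k-1}$. We may assume that $\beta$ and its derivatives are bounded. If $k=1$, the variables $y$ and $\eta$ below are absent.

\emph{Step 2: a Cantor set.} Starting from $[0,1]$, remove at step $j\ge1$ a central open interval of length $\gamma_j=j^{-2}2^{-j-1}$ from each remaining interval. The resulting set $\mathcal C$ has measure greater than $1/2$. For $0<\kappa<1$, let $\psi_\kappa$ solve
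\[
\psi_\kappa''=\dist(\cdot,\mathcal C)^\kappa,\qquad\psi_\kappa(0)=\psi_\kappa'(0)=0,
\]
and put $\mathcal B_\kappa(\tau',\tau):=\psi_\kappa(\tau')-\psi_\kappa(\tau)-\psi_\kappa'(\tau)(\tau'-\tau)$. If $\tau,\tau'\in\mathcal C$ are first separated at step $j$, then $|\tau'-\tau|\le2^{1-j}$, and the gap between them gives $\mathcal B_\kappa(\tau',\tau)\ge C^{-1}\gamma_j^{2+\kappa}$. Therefore, on $\mathcal C$,
\begin{equation}\label{breg}
\begin{gathered}
\mathcal B_{1/8}(\tau',\tau)\ge C^{-1}|\tau'-\tau|^{11/5},\qquad
\mathcal B_{1/2}(\tau',\tau)\ge C^{-1}|\tau'-\tau|^{13/5},\\
|\psi_{1/2}'(\tau')-\psi_{1/2}'(\tau)|\le|\tau'-\tau|^{3/2}.
\end{gathered}
\end{equation}

A cube of level $j$ is a product of $k$ intervals remaining after step $j$. Let $Q_0$ be the cube of level $j_0$ that contains the origin, and let $Z:=\mathcal C^k\cap Q_0$, a set of positive measure. The integer $j_0$ will be large, and the constants below do not depend on it. We write $z=(t,\eta)\in\R\times\R^{k-1}$.

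\emph{Step 3: a function with prescribed Hessian on $Z$.} For a cube $Q\subset Q_0$ of level $j>j_0$, let $z_Q=(t_Q,\eta_Q)$ be its lowest corner and $Q^*$ its parent. Choose smooth cut-off functions $\chi_Q$, equal to $1$ near $Q$ and supported within distance $\gamma_j/3$ of $Q$, with $|D^l\chi_Q|\le C\gamma_j^{-l}$ for $l\le3$. The supports at each level are disjoint. For a Lipschitz function $a$ on $Q_0$ with $a(0)=0$, set
\[
\mathcal Ta(z):=\sum_Q\big(a(z_Q)-a(z_{Q^*})\big)\,\chi_Q(z)\,\frac{(t-t_Q)^2}2.
\]
The derivatives of order $l\le3$ of the sum over level $j$ are bounded by $C\Lip(a)\,j^62^{(l-3)j}$. By interpolation,
\[
\|\mathcal Ta\|_{C^{2,3/4}}\le C\Lip(a)\sum_{j>j_0}j^62^{-j/4}.
\]
Similarly, $\|\mathcal Ta\|_{C^1}\le C\|a\|_\infty$. At points of $Z$ the sum of the Hessians telescopes, and gives $D^2\mathcal Ta=a\,e_1\otimes e_1$. Define
\[
b_a(z):=\mathcal Ta(z)-\psi_{1/8}(t)+\sum_i\psi_{1/2}(\eta_i).
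\]
Consider the functions $a$ with $a(0)=0$ and $\Lip(a)\le1+\sup|\beta|$. For large $j_0$, the map $\nabla_\eta b_a$ is small and $1$-Lipschitz in $Q_0$, and $|\eta|\le C2^{-j_0}$ there. It follows that
\[
a\longmapsto-\eta\cdot\beta(t,\nabla_\eta b_a)
\]
preserves this class and is a contraction for the uniform norm. Let $a$ be its fixed point, and put $b:=b_a$ and $y:=\nabla_\eta b$. Then $b\in C^2$ and
\begin{equation}\label{fixed}
a=-\eta\cdot\beta(t,y),\qquad D^2b=a\,e_1\otimes e_1\quad\text{on }Z.
\end{equation}

\emph{Step 4: the optimization problem.} Put
\[
\zeta(z):=P(t,y(z)),\qquad h(z):=\eta\cdot y(z)-b(z).
\]
Let $\Pi$ be the orthogonal projection onto the normal space of $\mathcal M$ at $P(0)$, and let $B_1$ be the unit ball of that space. For $z\in Q_0$ and $\nu\in B_1$, define $u=u(z,\nu)$ by
\begin{equation}\label{leaf}
u\cdot P_t=b_t(z),\qquad P_y^Tu=-\eta,\qquad\Pi u=\nu,
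\end{equation}
where the derivatives of $P$ are evaluated at $(t,y(z))$. For large $j_0$ this is a $C^1$ map, bounded independently of $j_0$. By \eqref{beta} and \eqref{fixed}, $u\cdot P_{tt}=a(z)$. We claim that
\begin{equation}\label{strict}
\Gamma:=h(z')+u\cdot\zeta(z')-h(z)-u\cdot\zeta(z)>0
\end{equation}
whenever $z,z'\in Z$, $z'\ne z$ and $u=u(z,\nu)$.

Write $y'=y(z')$, $r=|z'-z|$, $r_1=|t'-t|$ and $r_2=|\eta'-\eta|$. Since the differential of $\nabla_\eta\mathcal Ta$ vanishes at $z$,
\begin{equation}\label{dy}
y_i'-y_i=\psi_{1/2}'(\eta_i')-\psi_{1/2}'(\eta_i)+O(r^{7/4})=O(r_2^{3/2}+r^{7/4}).
\end{equation}
Expanding $u\cdot P$ and using \eqref{leaf}, we obtain
\begin{align*}
\Gamma={}&(\eta'-\eta)\cdot(y'-y)-\Big[b(z')-b(z)-\nabla b(z)\cdot(z'-z)-\tfrac12a(z)r_1^2\Big]\\
&+O\big(r_1^3+r_1|y'-y|+|y'-y|^2\big).
\end{align*}
The bracket equals $-\mathcal B_{1/8}(t',t)+\sum_i\mathcal B_{1/2}(\eta_i',\eta_i)+O(r^{11/4})$. With \eqref{dy}, this gives
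\[
\Gamma=\mathcal B_{1/8}(t',t)+\sum_i\mathcal B_{1/2}(\eta_i,\eta_i')+O\big(r^{11/4}+r_1r_2^{3/2}\big).
\]
Let $\varrho:=r_1^{11/5}+r_2^{13/5}$. By \eqref{breg}, the main terms add up to at least $\varrho/C$. The errors satisfy $r^{11/4}\le C\varrho^{55/52}$ and $r_1r_2^{3/2}\le\varrho^{295/286}$. Both exponents exceed $1$, so \eqref{strict} holds for large $j_0$.

Applying \eqref{strict} in both orders shows that $\zeta$ is injective on $Z$. Let $\Phi:=\zeta(Z)$ and $g(\zeta(z)):=h(z)$. For $z\in Z$, the point $\zeta(z)$ is the only optimal solution at $u(z,\nu)$. So $v$ is differentiable there, with gradient $\zeta(z)$.

\emph{Step 5: the Cantor part.} Take a ball $B$ containing all the points $u(z,\nu)$. The $C^1$ map $\mathsf s(z,\nu):=u(z,\nu)-\zeta(z)$ sends $Z\times B_1$ into $R$, and $J\circ\mathsf s=u$ on that set. At its points, \eqref{fixed} gives $dy=0$ and $db_t=a\,dt$. Differentiating \eqref{leaf}, we get
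\[
du\cdot P_t=0,\qquad P_y^Tdu=-d\eta-P_{ty}^Tu\,dt,\qquad\Pi\,du=d\nu.
\]
Hence $Du$ has rank $m-1$. Also $d\mathsf s=du-P_t\,dt$, so that $d\mathsf s\cdot P_t=-|P_t|^2dt$, and $D\mathsf s$ is invertible. Therefore $\mathsf s(Z\times B_1)$ has positive measure, and $DJ=Du\,(D\mathsf s)^{-1}$ has rank $m-1$ at almost all of its points. Lemma \ref{minty}(ii) shows that (a) fails.
\end{proof}

\begin{remark}
Consider $P^\pm(x)=(x_1,x_2,x_1^2\pm x_2^4)$. Neither image contains a segment. The image of $P^-$ has an asymptotic field where $x_2>0$, so it produces a Cantor part. For $P^+$, asymptotic vectors exist only along $x_2=0$, and they are transversal to that curve. An integral curve of an asymptotic field of any submanifold would be an asymptotic curve of the surface, and there is none. So $P^+$ never produces a Cantor part.
\end{remark}

\subsection{The generic threshold}

\begin{corollary}\label{twon}
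Let $d\ge2n+1$, and consider \eqref{problem} with $c(x,u)=u\cdot P(x)$, where $P:\R^n\to\R^m$ is a polynomial map of degree at most $d$.

(i) If $m\ge2n$, then for almost every $P$ we have $\nabla v\in SBV_\loc(\R^m)$ for all $\Phi$ and $g$.

(ii) If $m<2n$, there is a nonempty open set of maps $P$, for each of which $D^2v$ has a Cantor part for some $\Phi$ and $g$.
\end{corollary}

\begin{proof}
(i) The $m\times n$ matrices of rank less than $n$ have codimension $m-n+1>n$. As in the proof of Theorem \ref{main}, almost every $P$ is therefore an immersion.

Next we count the $(2n+1)$-jets of immersions that admit a regular curve $x(t)$ through the base point with $(P\circ x)''(t)$ in the range of $DP(x(t))$ for all $t$. Use one coordinate as the parameter of the curve. Then its $(2n+1)$-jet depends on $(n-1)(2n+1)$ numbers. Fix this jet, and straighten the curve to the $t$-axis of coordinates $(t,y)$. Once the jet of $P_y(t,0)$ is given, the condition confines each of $\partial_t^2P(0),\dots,\partial_t^{2n+1}P(0)$ to an $n$-dimensional affine space determined by the lower derivatives. So the jets in question form a semialgebraic set of codimension at least
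\[
2n(m-n)-(n-1)(2n+1)\ge n+1.
\]
Hence almost every $P$ admits no such curve.

Suppose that, for such a $P$, the set $E=P(\R^n)$ contained a submanifold with an asymptotic field. By Baire's theorem, an open part of it would lie in the image of a ball on which $P$ is an embedding. An integral curve of the field would then lift to a curve of the excluded kind. So Theorem \ref{linear} applies.

(ii) If $m\le n$, take $P$ close to the projection $x\mapsto(x_1,\dots,x_m)$. It embeds a small $m$-dimensional disc onto an open subset of $\R^m$, where every constant nonzero field is asymptotic. If $n<m<2n$, take $P$ close to
\[
P_0(x)=(x,\ x_1x_2,\ \dots,\ x_1x_{m-n+1}).
\]
The asymptotic vectors of $P_0$ at the origin are given by the $m-n$ equations $\xi_1\xi_j=0$, $2\le j\le m-n+1$, whose differentials are independent at $\xi=e_1$. By the implicit function theorem, the image under $P$ of a small ball has an asymptotic field. In both cases, the data constructed in the proof of Theorem \ref{linear} lift to $\R^n$ through the embedding.
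\end{proof}

\end{document}
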